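\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Quasi-concave functions on antimatroids:\\ a proof by the smallest improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a finite antimatroid of rank at least $k\geq 1$ and a real function on its feasible sets of size less than $k$. Levit and Kempner proved that the function is quasi-concave exactly when it is the minimum of a monotone linkage function over feasible continuations. To represent the value at a set $X$, they choose a maximizer for every continuation of $X$, apply quasi-concavity to this whole family, and compute its meet. We replace these three steps by a look at one set: the smallest feasible superset of $X$ with a larger value, if there is one. The proof is self-contained. It uses only the exchange axiom and the quasi-concavity inequality for two sets.

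\medskip
\textbf{keywords:} \textit{antimatroid, quasi-concavity, monotone linkage function, smallest improvement.}
\end{abstract}

\section{Introduction}

Throughout, $\mathcal{F}$ is a non-empty family of subsets of a finite set $E$, and its members are the \textit{feasible} sets. Braces around a single element are dropped in $X\cup x$ and $E-x$. The \textit{feasible continuations} of $X\in\mathcal{F}$ form the set
\[
\Gamma(X)=\{x\in E-X: X\cup x\in\mathcal{F}\}.
\]

\begin{definition}
The pair $(E,\mathcal{F})$ is an antimatroid when two axioms hold:

$(A1)$ every non-empty feasible set has an element whose removal leaves a feasible set;

$(A2)$ if $X,Y\in\mathcal{F}$ and $Y\not\subseteq X$, then $Y\cap\Gamma(X)\neq\emptyset$.
\end{definition}

The \textit{rank} $\varrho$ is the largest size of a feasible set. Write $\mathcal{F}_{j}$ for the family of feasible sets with at most $j$ elements. For $1\leq k\leq\varrho$, the pair $(E,\mathcal{F}_{k})$ is a \textit{$k$-truncated antimatroid}; the choice $k=\varrho$ gives the antimatroid itself.

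A set $X\in\mathcal{F}_{k-1}$ has the same feasible subsets and the same continuations before and after truncation. Also $\Gamma(X)\neq\emptyset$, by $(A2)$ with $|Y|=\varrho$. As in \cite{LK}, our functions have domain $\mathcal{F}_{k-1}$, since sets of size $k$ cannot be continued in the truncation.

\begin{definition}
A function $F:\mathcal{F}_{k-1}\rightarrow\mathbf{R}$ is quasi-concave if
\begin{equation}
F(Z)\geq\min\{F(X),F(Y)\} \label{qc}
\end{equation}
whenever $X,Y\in\mathcal{F}_{k-1}$ and $Z$ is maximal among the feasible subsets of $X\cap Y$.
\end{definition}

\begin{definition}
A monotone linkage function is a map $\pi:E\times 2^{E}\rightarrow\mathbf{R}$ such that $\pi(x,S)\geq\pi(x,T)$ whenever $x\in E$ and $S\subseteq T\subseteq E$.
\end{definition}

Monotone linkage functions go back to Mullat \cite{Mullat}. For their correspondence with quasi-concave functions on $2^{E}$, see Malishevski \cite{Malishevski} and Kempner, Mirkin and Muchnik \cite{KMM}. Levit and Kempner \cite[Theorem 2.1]{LK} established the correspondence for truncated antimatroids. Later work treats meet-semilattices \cite{KM} and, in complementary notation, accessible systems with the chain property \cite{KL08}.

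The substantial direction is the passage from $F$ to $\pi$. The proofs in \cite{LK} and \cite[Theorem 2.5]{KL08} follow one plan. Given $X$, they choose for every $x\in\Gamma(X)$ a set $A^{x}$ that maximizes $F$ between $X$ and $E-x$. They then use a version of (\ref{qc}) for arbitrarily many sets, which requires an induction. Finally, they show by contradiction that $X$ is a maximal feasible subset of $\bigcap_{x}A^{x}$. These two proofs are our basis of comparison; we have not examined the proofs in \cite{KMM,KM,Malishevski}.

The proof below has none of these three steps. It rests on the following notion.

\begin{definition}
Given $F:\mathcal{F}_{k-1}\rightarrow\mathbf{R}$, an improvement of $X\in\mathcal{F}_{k-1}$ is a set $A\in\mathcal{F}_{k-1}$ with $X\subseteq A$ and $F(A)>F(X)$.
\end{definition}

Improvements are familiar from the analysis of greedy algorithms, where $\pi$ is given. There, a continuation with the least linkage belongs to every improvement; this underlies the Chain Algorithm \cite[Theorem 4.1]{KL03}. For Boolean problems with a given linkage function, the smallest improvement appears, in complementary form, as the set $X^{+}$ of Eppstein \cite[Appendix A]{Eppstein}. The layered clusters of Mirkin and Muchnik \cite{MM} are related. Our contribution is to run this reasoning backwards: quasi-concavity alone locates the greedy element, and the representation follows from it. The formula (\ref{piF}) and the argument for $(i)\Rightarrow(ii)$ below are due to Levit and Kempner \cite{LK}.

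\section{Main results}

The theorem of Levit and Kempner is the equivalence of $(i)$ and $(ii)$ in the next statement. Condition $(iii)$ records the one intermediate step of our proof.

\begin{theorem}\label{main}
Let $(E,\mathcal{F})$ be an antimatroid of rank at least $k\geq 1$. For a function $F:\mathcal{F}_{k-1}\rightarrow\mathbf{R}$, these conditions are equivalent:

$(i)$ some monotone linkage function $\pi$ satisfies
\[
F(X)=\min_{x\in\Gamma(X)}\pi(x,X)\quad\text{for all }X\in\mathcal{F}_{k-1};
\]

$(ii)$ $F$ is quasi-concave;

$(iii)$ every $X\in\mathcal{F}_{k-1}$ has a continuation $w\in\Gamma(X)$ that belongs to all improvements of $X$.
\end{theorem}

\noindent\textbf{Proof.}
$(i)\Rightarrow(ii)$. Let $X,Y,Z$ be as in (\ref{qc}), and take $x\in\Gamma(Z)$ with $F(Z)=\pi(x,Z)$. Since $Z$ is maximal, $x\notin X\cap Y$; say $x\notin X$. Then $x$ is the only element of the feasible set $Z\cup x$ outside $X$, so $x\in\Gamma(X)$ by $(A2)$. Hence
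\[
F(Z)=\pi(x,Z)\geq\pi(x,X)\geq F(X).
\]

$(ii)\Rightarrow(iii)$. If $X$ has no improvement, any $w\in\Gamma(X)$ will do. Otherwise let $Y$ be an improvement with the fewest elements, and take $w\in Y\cap\Gamma(X)$ by $(A2)$. Given any improvement $A$, extend $X$ to a maximal feasible subset $Z$ of $Y\cap A$. Then
\[
F(Z)\geq\min\{F(Y),F(A)\}>F(X),
\]
so $Z$ is an improvement contained in $Y$. Thus $Z=Y$, and $w\in Z\subseteq A$.

\smallskip
$(iii)\Rightarrow(i)$. Let $m$ be the least value of $F$. For $x\in E$ and $S\subseteq E$ put
\begin{equation}
\pi(x,S)=\max\bigl(\{m\}\cup\{F(A):A\in\mathcal{F}_{k-1},\ S\subseteq A\subseteq E-x\}\bigr). \label{piF}
\end{equation}
Enlarging $S$ can only remove candidates $A$, so $\pi$ is monotone. Let $X\in\mathcal{F}_{k-1}$. For every $x\in\Gamma(X)$ we have $\pi(x,X)\geq F(X)$, because $X$ itself is a candidate. For $x=w$ equality holds, because no improvement of $X$ is a candidate. \rule{2mm}{2mm}

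\medskip
The function (\ref{piF}) is the function $\pi_{F}$ of \cite{LK}. So the proof recovers the specific representation obtained there, with a linkage function that is monotone on all of $E\times 2^{E}$.

For an illustration, take $E=\{1,2,3\}$ and $k=3$, and let $\mathcal{F}$ consist of $E$ and the five sets in the table.
\[
\begin{array}{c|ccccc}
X & \emptyset & \{1\} & \{2\} & \{1,2\} & \{1,3\}\\ \hline
F(X) & 1 & 2 & 0 & 3 & 2\\
\text{smallest improvement} & \{1\} & \{1,2\} & \{1,2\} & \text{none} & \text{none}\\
w & 1 & 2 & 1 & 3 & 2
\end{array}
\]
The improvements of $\emptyset$ are $\{1\}$, $\{1,2\}$ and $\{1,3\}$, and all contain $w=1$. Formula (\ref{piF}) gives $\pi(1,\emptyset)=1=F(\emptyset)$ and $\pi(2,\emptyset)=2$.

It remains to account for the sets of size $k$. Call a function on $\mathcal{F}_{k}$ quasi-concave if (\ref{qc}) holds for all $X,Y\in\mathcal{F}_{k}$. Its restriction to $\mathcal{F}_{k-1}$ is then quasi-concave, and so satisfies $(i)$. In the other direction, as noted in \cite{LK}, a function satisfying $(i)$ has a quasi-concave extension to $\mathcal{F}_{k}$. Indeed, give all sets of size $k$ one value $c\leq m$. If $X$ or $Y$ has size $k$, the right side of (\ref{qc}) is $c$, the least value of the extension, so (\ref{qc}) holds.

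Arbitrary values on the sets of size $k$ cannot be allowed. For $E=\{1,2,3\}$, $\mathcal{F}=2^{E}$ and $k=2$, let $F$ be $1$ on pairs and $0$ on smaller sets. Then $(i)$ holds with $\pi=0$, while (\ref{qc}) fails for any two distinct pairs. This is why the equivalence, here and in \cite{LK}, concerns $\mathcal{F}_{k-1}$.

\section{Conclusions}

For a quasi-concave function on $\mathcal{F}_{k-1}$, a smallest improvement of $X$ lies inside every improvement of $X$. A continuation leading into it is therefore missed by no improvement, and its linkage (\ref{piF}) equals $F(X)$. This observation proves the substantial half of the Levit--Kempner theorem without a family of maximizers, an inequality for many sets, or a computation of their meet. It also names a continuation at which the minimum is attained.

The proof that the smallest improvement lies inside all the others uses neither $(A1)$ nor $(A2)$. It may therefore be of use for quasi-concave functions on other finite set systems.

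\end{document}
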